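\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathcal K}
\newcommand{\JJ}{\mathcal J}
\newcommand{\RR}{\mathcal R}
\newcommand{\dV}{\delta\mathcal V}
\newcommand{\dD}{\delta\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Existence and regularity of optimal shapes for non-monotone tracking problems with non-smooth PDE constraints}
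\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal design problems for a non-smooth semilinear Dirichlet problem with a source of one sign. The objective is the volume of the shape plus an arbitrary locally Lipschitz functional of the state on a fixed observation set. It need not be monotone, convex or differentiable, and least-squares tracking of any target is included. Minimizing sequences of such problems may develop fine perforations, so that no optimal shape exists. We prove that, inside the holdall domain, this relaxation can act only on the boundary of the observation set. Outside the closure of that set, every relaxed optimum is an open set on which the original state equation holds. Its free boundary is a $C^{1,\gamma}$ hypersurface, smooth for smooth data, apart from a closed set of codimension at least five. In particular it has no singular points in dimensions two, three and four. An example shows that relaxation on the boundary of the observation set does occur.
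\end{abstract}

\section{Introduction}

We investigate the existence and the regularity of solutions to the optimal design problem
\begin{equation}\tag{$P_\Omega$}\label{P}
\left.
\begin{aligned}
\min_{\Omega\in\OO}\quad&\Phi(y_\Omega|_E)+\alpha|\Omega|,\\
\text{s.t.}\quad&-\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\qquad y_\Omega=0\ \text{ on }\partial\Omega .
\end{aligned}\quad\right\}
\end{equation}
The holdall domain $D\subset\R^N$ and the observation set $E\Subset D$ are fixed. The class $\OO$ consists of all $C^2$ domains with $E\subset\Omega\Subset D$, of any topology, and $\alpha>0$. The nonlinearity $\beta$ is monotone and locally Lipschitz, and $f-\beta(0)$ has one sign. Of $\Phi:L^2(E)\to\R$ we ask only that it be Lipschitz on bounded sets. The model case is
\begin{equation}\label{track}
\Phi(y)=\int_E(y-y_d)^2\,dx,\qquad y_d\in L^2(E).
\end{equation}
For $N=2$ this is the problem of Betz \cite{B1,B2}, who derives necessary conditions for a given smooth optimal shape under a sign condition linking $f$ and $y_d$. We ask what an optimum looks like when neither its existence nor its smoothness is assumed and the target is arbitrary.

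The main difficulty is the \emph{lack of monotonicity}. The functional \eqref{track} may reward a larger state on one part of $E$ and a smaller state on another. Minimizing sequences can then profit from many small holes, which leave an absorption term in the limit equation \cite{CM,BD1}. Even if this does not happen, it is not clear that an enlargement of the shape brings any gain. Such a gain is what yields the Lipschitz bound in free boundary theory.

We briefly review what is known. Existence can be forced by a uniform cone condition \cite{Ch} or, in the plane, by a bound on the number of holes \cite{Sv}. Without such restrictions it holds for monotone objectives \cite{BD2,BMV}. In general one has to relax the problem \cite{BD1,CD}. Regularity theory starts with the work of Alt and Caffarelli \cite{AC} on the Dirichlet energy. Monotone functionals of a boundary flux are treated in \cite{ACS,Te,MaTV}. The closest result to ours is that of Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov \cite{BMMTV}. They consider $-\Delta y=f$ with the affine, monotone cost $\int_\Omega(Q-gy)$, where $f,g$ are of class $C^2$ and $0\le C_1g\le f\le C_2g$. The last condition makes the state and the adjoint state comparable from the outset. The survey \cite{TV} identifies it as the main obstacle to treating more general costs. For \eqref{track}, the source of the adjoint equation is $2\chi_E(y-y_d)$. It changes sign, depends on the unknown, and vanishes near the free boundary. We know of no earlier regularity theorem for this situation.

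Our main result is Theorem \ref{main}. It states that every minimizing sequence of \eqref{P} has a subsequence converging to a set $\Omega^\star$ and a state $y$ with the following properties.
\begin{itemize}
\item The set $\Omega^\star\setminus\bar E$ is open, and $y$ solves the original state equation there and in $E$. An absorption term can survive only on $\partial E$.
\item The boundary of $\Omega^\star$ in $D\setminus\bar E$ is a $C^{1,\gamma}$ hypersurface outside a closed set of dimension at most $N-5$, which is empty for $N\le4$. It is $C^\infty$ there if the data are smooth.
\item Near each regular boundary point there is an adjoint state $p$ with $\alpha+\nabla y\cdot\nabla p=0$ on the boundary.
\end{itemize}
The exception at $\partial E$ cannot be removed, even for \eqref{track} with smooth data (Example \ref{ex}).

The proof rests on three ideas. First, an increase of the state outside $E$ can be hidden from the observer by absorption on $\partial E$. Hence every optimum satisfies a \emph{monotone} inequality in which $\Phi$ no longer appears (Lemma \ref{exch}). Second, this inequality allows a De Giorgi iteration for the quotient of a subsolution and the torsion function (Lemma \ref{key}). It substitutes for a boundary Harnack inequality at a stage where the shape is not even known to be open. Third, a gain in the state can be converted into volume at another place. This replaces the missing outward minimality (Proposition \ref{outward}). We borrow the use of inward perturbations of the torsion function from Bucur \cite{Bu}, and the idea of compensating one perturbation by another from Aguilera, Alt and Caffarelli \cite{AAC}.

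Section \ref{s2} contains the assumptions, the relaxed problem and the quoted results. In Section \ref{s3} we exclude relaxation outside $\bar E$ and prove the Lipschitz and density estimates. In Section \ref{s4} we construct a local adjoint state and show that the state almost minimizes the Alt--Caffarelli functional. Section \ref{s5} contains the main theorem and a discussion of its sharpness.

\section{Standing assumptions and the relaxed problem}\label{s2}

The following hypotheses are in force throughout.

\begin{assumption}[The data]\label{ass}
\leavevmode
\begin{enumerate}
\item $N\ge2$, and $D,E\subset\R^N$ are bounded Lipschitz domains with $\bar E\subset D$.
\item $\beta:\R\to\R$ is nondecreasing and locally Lipschitz.
\item $f\in L^\infty(D)$, and either $f\ge\beta(0)$ a.e.\ or $f\le\beta(0)$ a.e.
\item $\alpha>0$, and $\Phi:L^2(E)\to\R$ is Lipschitz on bounded sets.
\end{enumerate}
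\end{assumption}

We subtract $\beta(0)$ from $f$ and $\beta$ and, if necessary, replace $y$ by $-y$. From now on, therefore, $\beta(0)=0$ and $0\le f\le F$ with $F>0$. We put $U:=D\setminus\bar E$. Functions in $H^1_0(D)$ are extended by zero, and $\|\cdot\|$ is the norm of $L^2(D)$. For measurable $S\subset D$ let
\[
H(S):=\{\varphi\in H^1_0(D):\varphi=0\text{ a.e.\ outside }S\}.
\]
This equals $H_0^1(S)$ if $S$ is open and Lipschitz. A differential inequality holds \emph{on} $S$ if it holds weakly for all nonnegative test functions in $H(S)$. It holds \emph{in} an open set if it holds there in the sense of distributions. ``By comparison'' means that we test with the positive part of a difference which belongs to the relevant space $H(S)$.

The torsion function $\tau_S\in H(S)$ solves $-\Delta\tau_S=1$ on $S$. A \emph{subsolution} is a function with $-\Delta v+\beta(v)\le f$. Nonnegative subsolutions in $H^1_0(D)$ satisfy $v\le F\tau_D\le M:=F\|\tau_D\|_\infty$. Changing $\beta$ outside $[-1,M+1]$, we may assume that it is globally $L$-Lipschitz. Its Clarke subdifferential is denoted by $\partial\beta$.

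We shall often use the following form of Kato's inequality.

\begin{lemma}[Gluing]\label{glue}
Let $O\subset\R^N$ be open, $a\le b$ in $H^1_{\rm loc}(O)$, and $g_a,g_b\in L^2_{\rm loc}(O)$. Assume that $-\Delta a\le g_a$ in $O$. Assume also that $-\Delta b\le g_b$ holds for all compactly supported nonnegative $H^1$ test functions vanishing a.e.\ on $\{a=b\}$. Then $-\Delta b\le g_b\chi_{\{b>a\}}+g_a\chi_{\{b=a\}}$ in $O$.
\end{lemma}

\begin{proof}
Let $0\le\varphi\in C_c^\infty(O)$ and $\theta_k=\min\{k(b-a),1\}$. Test the inequality for $b$ with $\theta_k\varphi$ and the one for $a$ with $(1-\theta_k)\varphi$. Adding, and dropping the term $\varphi\nabla(b-a)\cdot\nabla\theta_k\ge0$, we get
\[
\int\big(\nabla a+\theta_k\nabla(b-a)\big)\cdot\nabla\varphi\le\int\big(\theta_kg_b+(1-\theta_k)g_a\big)\varphi .
\]
Now let $k\to\infty$.
\end{proof}

In particular, the positive part of a subsolution is a subsolution. So is the state $y_\Omega\in H_0^1(\Omega)$ of any open set $\Omega\subset D$, since the test functions in the proof then lie in $H^1_0(\Omega)$. Let $0\le v\in H_0^1(D)$ be a subsolution and let $O\subset D$ be open and Lipschitz. The \emph{lifting} of $v$ in $O$ is the function $\hat v\in v+H^1_0(O)$ that solves the state equation in $O$. It satisfies $\hat v\ge v$, and it is a subsolution in $D$ by Lemma \ref{glue}.

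As in \cite{CD}, relaxed designs can be described by their states.

\begin{definition}[The relaxed problem]
Let $\KK$ be the set of all $y\in H_0^1(D)$ with $y\ge0$ such that
\[
\nu_y:=f+\Delta y-\beta(y)\ge0\ \text{ in }D,\qquad\nu_y=0\ \text{ in }E .
\]
Put $\JJ(y):=\Phi(y|_E)+\alpha|E\cup\{y>0\}|$. A minimizer of $\JJ$ over $\KK$ is called an \emph{optimal state}. We always use its upper semicontinuous representative, which exists because $\Delta y\ge-F$.
\end{definition}

The part of the measure $\nu_y$ that lies in $\{y>0\}$ is the absorption produced by relaxation.

\begin{proposition}[Relaxation]\label{relax}
Optimal states exist, and $\min_\KK\JJ$ equals the infimum in \eqref{P}. Every minimizing sequence $\{\Omega_n\}$ of \eqref{P} has a subsequence with $y_{\Omega_n}\rightharpoonup y$ in $H_0^1(D)$ and $|\Omega_n\triangle(E\cup\{y>0\})|\to0$, where $y$ is an optimal state.
\end{proposition}

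\begin{proof}
(I) \emph{Existence.} The set $\KK$ contains $y_\Omega$ for every open $\Omega$ with $E\subset\Omega\subset D$. It is weakly closed, and it is bounded because $\|\nabla y\|^2\le\int fy$. By Rellich's theorem and Fatou's lemma, $\JJ$ has a minimizer. Its value does not exceed the infimum in \eqref{P}.

(II) \emph{Density.} Let $y\in\KK$, $t>0$ and $v=(y-t)^+$. The set $\{y\ge t\}\cup\bar E$ is compact in $D$. Choose a smooth open neighbourhood $G\Subset D$ of it with $|G|\le|E\cup\{y>0\}|+t$. Let $y_k\in H_0^1(G)$ solve
\[
-\Delta y_k+\beta(y_k)+k\chi_U(y_k-v)^+=f\quad\text{in }G .
\]
By comparison $y_k\ge v$. Testing with $y_k-v$ bounds $\|\nabla y_k\|$ and $k\int_U(y_k-v)^2$. Hence $y_k$ converges in $L^2$ to the lifting of $v$ in $E$, which lies between $v$ and $y$. Fix $k$ with $\|y_k-y\|\le Ct$. Then $-\Delta y_k+\beta(y_k)+my_k=f$ with $0\le m\le k\chi_U$. At the price of an arbitrarily small change of the solution, we may give $m$ compact support in $G\setminus\bar E$.

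By \cite{CM,DM} there are finite unions $\mathcal B_h\subset G\setminus\bar E$ of disjoint closed balls with the following property. For every right-hand side in $H^{-1}(G)$, the solutions of the Dirichlet problem for $-\Delta$ in $G\setminus\mathcal B_h$ converge weakly in $H_0^1(G)$ to the solution for $-\Delta+m$ in $G$. By compactness in $L^2$ and uniqueness, the same holds for the semilinear equations. The component of $G\setminus\mathcal B_h$ containing $E$ belongs to $\OO$ and has the same state on $E$. Letting $h\to\infty$ and $t\to0$ shows that the infimum in \eqref{P} is at most $\JJ(y)$.

(III) \emph{Minimizing sequences.} Along a subsequence, $y_{\Omega_n}\to y\in\KK$ weakly and a.e. Thus $\chi_{E\cup\{y>0\}}\le\liminf\chi_{\Omega_n}$. By (II), $y$ is optimal and $|\Omega_n|\to|E\cup\{y>0\}|$. The last assertion follows.
\end{proof}

We close the section with three results from free boundary theory.

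\begin{theorem}[Boundary Harnack inequality, {\cite[Thm.\,1.3]{MTV}}]\label{bh}
Let $u\ge0$ be subharmonic and $\kappa^{-1}$-Lipschitz in $B_1$, with $0\in\partial\{u>0\}$ and $u\ge\kappa\dist(\cdot,\{u=0\})$ in $B_{1/2}$. Assume that, for all balls $B_r\subset B_1$ centred on $\partial\{u>0\}$ and all $t>0$,
\[
\sup_{B_r}u\ge\kappa r,\qquad|B_r\cap\{u=0\}|\ge\kappa r^N,\qquad|B_r\cap\{0<u<tr\}|\le\kappa^{-1}tr^N .
\]
Then there is $\theta=\theta(N,\kappa)\in(0,1)$ with the following property. If $h_1,h_2\in C(B_1)$ are positive and harmonic in $\{u>0\}$ and vanish elsewhere, then $\inf h_1/h_2\ge\theta\sup h_1/h_2$ on $B_\theta\cap\{u>0\}$.
\end{theorem}

A continuous function $u\ge0$ satisfies $|\nabla u|=g$ on $\partial\{u>0\}$ in the \emph{viscosity sense} if the following holds. Whenever $\varphi\in C^2$, $\nabla\varphi(x)\ne0$, and $\varphi^+$ touches $u$ from below (above) at $x\in\partial\{u>0\}$, one has $|\nabla\varphi(x)|\le g(x)$ (respectively $\ge g(x)$).

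\begin{theorem}[Flat free boundaries, {\cite[Thm.\,1.1]{DS}}]\label{flat}
Let $u\ge0$ be continuous in $B_1$ and harmonic in $\{u>0\}$, with $0\in\partial\{u>0\}$. Let $|\nabla u|=g$ on $\partial\{u>0\}$ in the viscosity sense, where $g\in C^{0,\gamma}(B_1)$ and $g(0)=1$. There is $\bar\varepsilon=\bar\varepsilon(N,\gamma)>0$ such that, if $[g]_{C^{0,\gamma}}\le\bar\varepsilon$ and $(x_N-\bar\varepsilon)^+\le u\le(x_N+\bar\varepsilon)^+$, then $\partial\{u>0\}$ is a $C^{1,\gamma'}$ graph in $B_{1/2}$ for some $\gamma'>0$.
\end{theorem}

Let $N^*$ be the lowest dimension in which the Alt--Caffarelli functional has a singular minimizing cone. It is known that $5\le N^*\le7$ \cite{JS,DJ}. The recent preprint \cite{OA} gives $N^*=7$, which we do not need.

\begin{theorem}[Minimizers, \cite{AC,We,Ve}]\label{mini}
Let $Q>0$, and let $u\ge0$ minimize $\int|\nabla u|^2+Q\chi_{\{u>0\}}$ in every ball of $\R^N$. Then $|\nabla u|=\sqrt Q$ on $\partial\{u>0\}$ in the viscosity sense. Outside a closed set $\Sigma(u)$, the set $\{u>0\}$ has a smooth boundary and $u$ is smooth up to it. The set $\Sigma(u)$ is empty if $N<N^*$ and has Hausdorff dimension at most $N-N^*$ otherwise.
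\end{theorem}

\section{Properties of optimal states outside the observation set}\label{s3}

From now on $y$ is a fixed optimal state, and
\[
\nu:=\nu_y,\qquad A:=\{y>0\}\cap U,\qquad w:=\tau_{A\cup E}.
\]
So far $A$ is merely measurable. By comparison $y\le Fw$, so $w>0$ a.e.\ on $A$. Lemma \ref{glue} gives $-\Delta w\le1$ in $D$.

Throughout, $V\Subset U$ is an arbitrary open set. The positive constants $c,C,r_0$ may depend on $V$, on $y$ and on the data, and they may change from line to line. When an estimate is needed near $V$, we apply it with a slightly larger set.

\subsection{The exchange inequality}

Let $S\subset U$ be measurable and agree with $A$ outside a ball $B\Subset U$. We define $y_S$ by
\[
y_S\in H(S\cup E),\qquad y_S=y\ \text{ on }E,\qquad-\Delta y_S+\beta(y_S)=f\ \text{ on }S .
\]
It is the unique minimizer of a convex energy on a nonempty closed affine space. By comparison $0\le y_S\le M$. Lemma \ref{glue} shows that $y_S$ is a subsolution in $U$ and that $\max\{y,y_S\}$ is a subsolution in $D$. It also shows that $(y-y_S)^+$ is subharmonic in $\R^N\setminus\bar B$, because $\{y>y_S\}\setminus B\subset S$.

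In general $y_S\notin\KK$, since $y_S$ may have a concave kink on $\partial E$. The next lemma repairs this. It is the only place in Sections \ref{s3} and \ref{s4} where optimality is used.

\begin{lemma}[Exchange inequality]\label{exch}
Let $B_{4\rho}=B_{4\rho}(x_0)\Subset U$ and $S\triangle A\subset B_\rho$. Then
\begin{equation}\label{ex1}
|A|-|S|\le K\int_{B_{4\rho}\setminus B_\rho}(y-y_S)^+\,dx,
\end{equation}
where $K$ depends only on $\rho$ and the data.
\end{lemma}

\begin{proof}
Let $z=(y-y_S)^+$, and let $\delta$ be its essential supremum on $B_{3\rho}\setminus B_{3\rho/2}$. Since $z$ is subharmonic outside $\bar B_\rho$, we have $\delta\le C\int_{B_{4\rho}\setminus B_\rho}z$, and $z\le\delta$ outside $B_{3\rho/2}$.

Let $\ell=\ell(|x-x_0|)$ be the decreasing radial harmonic function with $\ell(2\rho)=\ell(3\rho)+1$ and $\ell(\operatorname{diam}D)=0$. Define
\[
\phi:=\delta\ell(2\rho)\ \text{ in }B_{2\rho},\qquad\phi:=\min\{\delta\ell(2\rho),\ \delta-z+\delta\ell\}\ \text{ in }D\setminus\bar B_{3\rho/2}.
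\]
The two definitions agree on the overlap. Thus $\phi$ is superharmonic in $D$ and $0\le\phi\le C\delta$. Consequently $y_S-\phi$ is a subsolution in $U$. Outside $\bar B_{3\rho}$ the minimum is attained by the second entry, so there
\[
y_S-\phi=\max\{y,y_S\}-\delta(1+\ell).
\]
This is a subsolution in $D\setminus\bar B_{3\rho}$.

Hence $v=(y_S-\phi)^+\in H(S\cup E)$ is a subsolution in all of $D$. Its lifting $\hat v$ in $E$ belongs to $\KK$. On $E$ we have $y-C\delta\le v\le y$, and so, by comparison, $y-C\delta\le\hat v\le y$. Optimality gives $\alpha(|A|-|S|)\le\Phi(\hat v|_E)-\Phi(y|_E)\le C\delta$.
\end{proof}

\subsection{Comparison with the torsion function}

\begin{lemma}[Inward perturbations]\label{inward}
For $x\in V$, $r\le r_0$ and $0\le\varphi\in H(A\cap B_r(x))$,
\begin{equation}\label{in1}
|A\cap\{w\le\varphi\}|\le C\|\nabla\varphi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
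Let $W=A\cap\{w\le\varphi\}$, $S=A\setminus W$ and $\phi=w-\tau_{S\cup E}\ge0$. Then $\phi$ is harmonic on $S\cup E$ and equals $w$ on $W$. It follows that $(y-y_S-F\phi)^+\in H(S)$, and comparison gives $y-y_S\le F\phi$. By \eqref{ex1},
\[
|W|\le C\int\phi=C\int\nabla w\cdot\nabla\phi=C\|\nabla\phi\|^2 .
\]
The function $\phi$ minimizes the Dirichlet integral in $w+H(S\cup E)$, and this space contains $\min\{w,\varphi\}$. Finally, $\varphi=\min\{w,\varphi\}+(\varphi-w)^+$. The gradients of the two summands have scalar product $\int(\varphi-w)^+\ge0$. Therefore $\|\nabla\phi\|\le\|\nabla\min\{w,\varphi\}\|\le\|\nabla\varphi\|$.
\end{proof}

We also record an estimate for truncations. Let $0\le\eta\in C_c^\infty(U)$ and $t>0$. Testing the equation for $w$ with $\min\{w,t\eta\}$ gives
\begin{equation}\label{trunc}
\|\nabla\min\{w,t\eta\}\|^2\le t\int\big(\eta+|\nabla w||\nabla\eta|\big)+t^2\|\nabla\eta\|^2 .
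\end{equation}

\begin{lemma}[Maximum principle for quotients]\label{key}
Let $x\in V$, $r\le r_0$ and $m\ge0$. Let $0\le z\in H^1(B_r(x))$ vanish a.e.\ outside $A$ and satisfy $-\Delta z\le m$ in $B_r(x)$. Then
\[
z\le C\big(r^{-1-N/2}\|z\|_{L^2(B_r(x))}+rm\big)\,w\quad\text{a.e.\ in }B_{r/2}(x).
\]
\end{lemma}

\begin{proof}
The rescaling $w\mapsto w(x+r\,\cdot)/r$ preserves \eqref{in1} and the inequality $-\Delta w\ge0$ on $A$. Applied to $z$, it turns $m$ into $rm$. By homogeneity it thus suffices to work in $B_1$ and to show that $z\le w$ in $B_{1/2}$ if $\|z\|_{L^2(B_1)}+m$ is small.

Let $z_k=(z-(1-2^{-k})w)^+$, and let $B^k$ be the ball of radius $\frac12+2^{-k-1}$. Choose cutoffs $\eta_k\in C_c^\infty(B^k)$ with $\eta_k=1$ on $B^{k+1}$ and $|\nabla\eta_k|\le C2^k$. Put $e_k=\int|\nabla(\eta_kz_k)|^2$. Testing with $\eta_k^2z_k\in H(A)$ yields
\begin{equation}\label{cacc}
e_k\le C4^k\int_{B^k}z_k^2+m\int_{B^k}z_k .
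\end{equation}
On $W_k=\{z_{k+1}>0\}\cap B^{k+1}$ we have $2^{k+1}\eta_kz_k\ge w$. Hence \eqref{in1} gives $|W_k|\le C4^ke_k$.

Moreover, $z_{k+1}\le\eta_kz_k\chi_{W_k}$ on $B^{k+1}$. Fix $p>2$ with $H_0^1(B_1)\subset L^p$. Then \eqref{cacc} and H\"older's inequality give
\[
e_{k+1}\le C4^ke_k|W_k|^{1-2/p}+Ce_k^{1/2}|W_k|^{1-1/p}\le C16^k\big(e_k^{2-2/p}+e_k^{3/2-1/p}\big).
\]
Both exponents exceed one, and $e_0$ is small by \eqref{cacc}. Thus $e_k\to0$, that is, $(z-w)^+=0$ in $B_{1/2}$.
\end{proof}

\subsection{Absence of relaxation and Lipschitz continuity}

The next lemma says that a gain in the state has to be paid for by a proportional amount of volume. If $S\supset A$, then $y_S\ge y$ by comparison, and $g=y_S-y$ satisfies $-\Delta g+Lg\ge0$ on $A$.

\begin{lemma}[The price of a gain]\label{gain}
Let $B_{4\rho}=B_{4\rho}(x_0)\Subset U$, and let $A\subset S_n\subset A\cup B_{r_n}(x_0)$ with $r_n\to0$. Put $g_n=y_{S_n}-y$. Suppose that $g_n/m_n\to g$ a.e.\ for a bounded sequence of numbers $m_n>0$, and that
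\begin{equation}\label{mixed}
0<|\{g>0\}\cap B_\rho|<|B_\rho| .
\end{equation}
Then $\liminf_{n\to\infty}|S_n\setminus A|/m_n>0$.
\end{lemma}

\begin{proof}
The set $A_*=\{g>0\}$ is contained in $A$ up to a null set.

(I) \emph{The set $A_*$ decouples from the rest of $A$.} Let $0\le\varphi\in H(A)$. Test $-\Delta g_n+Lg_n\ge0$ with $\varphi_{k,n}=(\varphi-kg_n/m_n)^+$. This shows that $\varphi_{k,n}$ is bounded in $H(A)$, uniformly in $k$ and $n$. Letting $n\to\infty$ and then $k\to\infty$, we obtain
\begin{equation}\label{inv}
\varphi\chi_{A\setminus A_*}\in H(A),\qquad\varphi\chi_{A_*}\in H(A).
\end{equation}

(II) \emph{A set to be removed.} The punctured ball $B_\rho\setminus\{x_0\}$ is connected. So by \eqref{mixed} there is a small ball $B$ with $2B\Subset B_\rho\setminus\{x_0\}$ and $0<|A_*\cap B|<|B|$. Let $\eta\in C_c^\infty(2B)$ be a cutoff equal to one on $B$, and put
\[
W_t=A_*\cap B\cap\{w\le t\},\qquad\varphi_t=\min\{w,t\eta\}\chi_{A_*}.
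\]
By \eqref{inv}, $\varphi_t\in H(A)$. This function vanishes on $B\setminus A_*$. For $t\le t_0$ it equals $t$ on at least half of $A_*\cap B$. Poincar\'e's inequality and \eqref{trunc} give
\[
ct\le\int_B|\nabla\varphi_t|=\int_{W_t}|\nabla w|\le(Ct|W_t|)^{1/2}.
\]
Hence $|W_t|\ge c_1t$ for $t\le t_0$.

(III) \emph{The exchange.} For large $n$, Lemma \ref{key} gives $y_{S_n}\le C_1w$ on $B$. Let $S=S_n\setminus W_t$. By comparison, $y_{S_n}-y_S\le C_1t$. By \eqref{inv}, $(y-y_S)^+\chi_{A\setminus A_*}$ belongs to $H(S)$, and testing with it shows that it vanishes. Therefore
\[
(y-y_S)^+\le(C_1t-g_n)^+\chi_{A_*}.
\]
We take $t=\kappa m_n$ with $\kappa$ small, apply \eqref{ex1}, and divide by $m_n$. In the limit,
\[
c_1\kappa-\liminf_{n\to\infty}\frac{|S_n\setminus A|}{m_n}\le K\int_{A_*}(C_1\kappa-g)^+\le KC_1\kappa\,|\{0<g<C_1\kappa\}| .
\]
The right-hand side is $o(\kappa)$ as $\kappa\to0$, which proves the claim.
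\end{proof}

\begin{proposition}[No relaxation in $U$]\label{norelax}
The state equation $-\Delta y+\beta(y)=f$ holds on $A$. Equivalently, $\nu$ vanishes on $H(A)$.
\end{proposition}

\begin{proof}
Suppose that $g=y_A-y\ge0$ is not zero. Lemma \ref{gain}, with $S_n=A$ and $m_n=1$, excludes \eqref{mixed} for every ball with $B_{4\rho}\Subset U$. Hence $\{g>0\}$ contains, up to a null set, a ball $B_{5\rho}(x_0)\Subset U$. The weak Harnack inequality gives $g\ge c>0$ on $B_{4\rho}(x_0)$.

Let $S=A\setminus B_s(x_0)$, and let $\omega_s$ be the capacitary potential of $B_s(x_0)$ in $D$. By comparison $y_A-y_S\le M\omega_s$. As $N\ge2$, $\omega_s\to0$ uniformly outside $B_\rho(x_0)$ when $s\to0$. For small $s$ the right-hand side of \eqref{ex1} is therefore zero, while the left-hand side is $|B_s|>0$. This is a contradiction.
\end{proof}

\begin{corollary}\label{comp}
We have $cw\le y\le Fw$ a.e.\ in $V$. Moreover, for $x\in V$ and $r\le r_0$,
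\begin{equation}\label{tors}
\tau_{A\cap B_r(x)}\le Cr\,y .
\end{equation}
\end{corollary}

\begin{proof}
Let $z_k=(w-ky)^+$. By Proposition \ref{norelax} and Lemma \ref{glue},
\[
-\Delta z_k\le(1+Lky)\chi_{\{z_k>0\}}\le m:=1+L\|w\|_\infty\quad\text{in }U.
\]
Also $z_k\to0$ in $L^2(U)$. In Lemma \ref{key}, choose first $r$ with $Crm\le\frac14$, and then $k$ large. This gives $z_k\le w/2$ in $V$, so $y\ge w/(2k)$. For \eqref{tors}, apply Lemma \ref{key} in $B_{2r}(x)$ to $z=\tau_{A\cap B_r(x)}\le r^2$, with $m=1$.
\end{proof}

\begin{proposition}[Outward perturbations]\label{outward}
For $x\in V$ and $r\le r_0$, the lifting $h$ of $y$ in $B_r(x)$ satisfies
\begin{equation}\label{out1}
\|\nabla(h-y)\|^2\le C|B_r(x)\setminus A| .
\end{equation}
\end{proposition}

\begin{proof}
Suppose not. Then there are balls $B^n$ shrinking to a point $x_0\in\bar V$ whose liftings $h_n$ satisfy
\begin{equation}\label{contra}
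e_n:=\|\nabla(h_n-y)\|^2>n|B^n\setminus A| .
\end{equation}
Proposition \ref{norelax} forces $|B^n\setminus A|>0$. Let $S_n=A\cup B^n$ and $g_n=y_{S_n}-y$. By comparison $g_n\ge h_n-y\ge0$. By monotonicity of $\beta$, $e_n\le\langle\nu,h_n-y\rangle$. By Proposition \ref{norelax} and Lemma \ref{glue}, $g_n$ is subharmonic outside the closure of $B^n$. In the rest of the proof, $B_s$ denotes a ball centred at $x_0$.

(I) \emph{A barrier.} Let $C_1=F+LM+1$. By \eqref{tors} we can fix a small $\rho$ such that $\tau=\tau_{A\cap B_\rho}$ satisfies $C_1\tau\le y/4$. Lemma \ref{glue} gives $-\Delta(y/2-C_1\tau)\le(F/2-C_1)\chi_A$ in $B_\rho$. Since $-\Delta y\le F-\nu$, the function $\psi=y-C_1\tau$ satisfies $0\le\psi\le M$ and
\[
-\Delta\psi\le-(LM+1)\chi_A+F\chi_{U\setminus A}-\tfrac12\nu\quad\text{in }B_\rho .
\]

(II) \emph{The gain does not concentrate at $x_0$.} Let $\eta\in C_c^\infty(B_{3\rho/4})$ be a cutoff equal to one on $B_{\rho/2}$. Test the last inequality with $\eta g_n$, test $-\Delta g_n+Lg_n\ge0$ on $A$ with $\eta\psi$, and subtract. For large $n$ we obtain
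\[
\tfrac12e_n+\int_A\eta g_n\le F\int_{B^n\setminus A}g_n+\int\nabla\eta\cdot(\psi\nabla g_n-g_n\nabla\psi).
\]
By \eqref{contra}, $\int_{B^n\setminus A}g_n\le Me_n/n$. Put $m_n=\int_{B_\rho\setminus B_{\rho/4}}g_n$. By the mean value and Caccioppoli inequalities, the last integral above is at most $Cm_n$. Hence, for large $n$,
\begin{equation}\label{nonconc}
e_n+\int_{B_\rho}g_n\le Cm_n .
\end{equation}

(III) \emph{Conclusion.} The subharmonic functions $g_n/m_n$ are bounded in $L^1(B_\rho)$ and vanish outside $D$. They are therefore bounded, for large $n$, in $L^\infty\cap H^1$ outside any fixed neighbourhood of $x_0$. A subsequence converges a.e.\ to a function $g$ with $\int_{B_\rho\setminus B_{\rho/4}}g=1$. This function vanishes on $B_\rho\setminus A$, which has positive measure. So \eqref{mixed} holds. Lemma \ref{gain} and \eqref{nonconc} give $|B^n\setminus A|\ge cm_n\ge ce_n$, contradicting \eqref{contra}.
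\end{proof}

With \eqref{in1} and \eqref{out1} available, the basic estimates follow along the lines of \cite{AC}. We write $\Gamma:=\partial A\cap U$ and $d(x):=\dist(x,U\setminus A)$.

\begin{proposition}[Lipschitz continuity and density]\label{geom}
The set $A$ is open, and $y$ is locally Lipschitz in $U$. For $x\in V$ with $d(x)\le r_0$ we have $c\,d(x)\le y(x)\le C\,d(x)$. For $x\in\Gamma\cap V$, $r\le r_0$ and $t>0$,
\begin{equation}\label{dens}
\sup_{B_r(x)}y\ge cr,\qquad|B_r(x)\setminus A|\ge cr^N,\qquad|B_r(x)\cap\{0<y<tr\}|\le Ctr^N .
\end{equation}
\end{proposition}

\begin{proof}
(I) \emph{Upper bound.} Let $a(x,r)$ be the mean of $y$ over $\partial B_r(x)$. Since $\Delta y\ge-F$, we have $y(x)\le a(x,r)+Fr^2$. The lifting $h$ in $B_r(x)$ satisfies $-\Delta h\ge-LM$. So the Poisson formula gives
\[
h\ge\big(c\,a(x,r)/r-Cr\big)\dist(\cdot,\partial B_r(x)).
\]
Hardy's inequality for $h-y$ and \eqref{out1} now yield
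\[
\big(c\,a(x,r)/r-Cr\big)_+^2\,|B_r(x)\setminus A|\le C|B_r(x)\setminus A| .
\]
Thus there is $C_2$ such that $a(x,r)\ge C_2r$ implies $|B_r(x)\setminus A|=0$. In that case $y=h>0$ in $B_r(x)$.

If $y(x)>0$, this applies for small $r$, so $A$ is open. If $r>d(x)$, it cannot apply, and we get $y(x)\le C\,d(x)$. Interior gradient estimates give the Lipschitz bound.

(II) \emph{Lower bound.} Apply Lemma \ref{key} to $z=w$ and use Corollary \ref{comp}. For $x\in\bar A\cap V$ and small $r$ we obtain $\sup_{B_r(x)}y\ge cr$. Taking $r=d(x)/2$ and using Harnack's inequality, we get $y(x)\ge c\,d(x)$.

(III) \emph{Measure estimates.} Let $x\in\Gamma\cap V$. By (II) and Harnack's inequality, $h\ge cr$ on $B_{r/2}(x)$. On the other hand, $y\le C|\cdot-x|$. Poincar\'e's inequality gives $\|\nabla(h-y)\|^2\ge cr^N$, and \eqref{out1} yields the second estimate in \eqref{dens}.

For the third we may assume $t\le1$. Since $w\le Cr$ in $B_{4r}(x)$, Caccioppoli's inequality gives $\int_{B_{2r}(x)}|\nabla w|\le Cr^N$. Now use \eqref{in1} and \eqref{trunc} with $\varphi=\min\{w,Ctr\eta\}$, where $\eta$ is a cutoff between $B_r(x)$ and $B_{2r}(x)$.
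\end{proof}

\section{Adjoint state and almost minimality}\label{s4}

In this section we fix $x_0\in\Gamma$ and a ball $B=B_\rho(x_0)$ with $B_{4\rho}(x_0)\Subset U$. We put $\Gamma':=\Gamma\cap B_{\rho/2}(x_0)$. All constants may depend on $B$.

\subsection{Boundary expansions}

\begin{lemma}\label{ratio}
There is $\gamma\in(0,1)$ with the following property. Let $\psi\in H^1(B)$ vanish outside $A$, with $|\psi|\le1$, and with $|\Delta\psi|\le1$ on $A\cap B$. Then $\psi/y$ has a limit $\lambda_\psi(x)$ at each $x\in\Gamma'$, and $\|\lambda_\psi\|_{C^{0,\gamma}(\Gamma')}\le C$. For $r\le r_0$, the function $\sigma=\psi-\lambda_\psi(x)y$ satisfies
\begin{equation}\label{exp}
|\sigma|\le Cr^\gamma y,\qquad|\nabla\sigma|\le Cr^\gamma\quad\text{a.e.\ in }B_r(x).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{key}, applied to $\psi^\pm$, gives $|\psi|\le Cy$ in $B_{3\rho/4}(x_0)$. Let $Y\in y+H(A\cap B_r(x))$ and $\Psi\in\psi+H(A\cap B_r(x))$ be harmonic on $A\cap B_r(x)$. By comparison and \eqref{tors},
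\begin{equation}\label{harm}
|Y-y|+|\Psi-\psi|\le Cr\,y .
\end{equation}
For small $r$ we thus have $y/2\le Y\le2y$. The functions $Y$ and $\Psi$ are continuous in $B_r(x)$, and $Y$ is subharmonic there.

By Proposition \ref{geom} and interior gradient estimates, the rescaling of $Y$ from $B_{r/2}(x)$ to $B_1$ satisfies the hypotheses of Theorem \ref{bh}, uniformly in $x$ and $r$. Apply that theorem to $\Psi-\mu Y$ and $Y$, and let $\mu$ increase to the infimum of $\Psi/Y$ over $A\cap B_{r/2}(x)$. Together with \eqref{harm}, this gives
\[
\osc_{A\cap B_{\theta r/2}(x)}\frac\psi y\le(1-\theta)\osc_{A\cap B_r(x)}\frac\psi y+Cr .
\]
Iteration bounds the oscillation on $A\cap B_r(x)$ by $Cr^\gamma$. This proves all assertions except the gradient bound. That bound follows from the interior estimate for $\sigma$ in the balls $B_{d(x')}(x')$, $x'\in A\cap B_r(x)$.
\end{proof}

\subsection{Deformations and the adjoint state}

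Let $S_0\subset U$ agree with $A$ outside $B$. Let $\xi\in C_c^\infty(B_R(x);\R^N)$, where $B_R(x)\subset B$ and $s:=\|D\xi\|_\infty$ is small. Put
\[
T=\mathrm{id}+\xi,\qquad S=T(S_0),\qquad\tilde y=y_S\circ T,\qquad z=\tilde y-y .
\]
Let $\zeta=(\beta(\tilde y)-\beta(y))/z\in[0,L]$ where $z\ne0$, and $\zeta=\min\partial\beta(y)$ elsewhere. Define $a(u,\varphi)=\int\nabla u\cdot\nabla\varphi+\zeta u\varphi$. A change of variables in the equation for $y_S$ gives
\begin{equation}\label{zeq}
a(z,\varphi)=\langle\nu,\varphi\rangle-\RR(\varphi)\qquad\forall\,\varphi\in H(S_0),
\end{equation}
where
\[
\RR(\varphi)=\int(\mathbf M-I)\nabla\tilde y\cdot\nabla\varphi+(\det DT-1)\beta(\tilde y)\varphi+f\,(\varphi-\varphi\circ T^{-1}).
\]
Here $\mathbf M=(\det DT)\,DT^{-1}DT^{-\top}=I+\mathbf M'(\xi)+O(s^2)$ with $\mathbf M'(\xi)=(\dv\xi)I-D\xi-D\xi^\top$. Since $y$ is Lipschitz in $B$,
\begin{equation}\label{Rb}
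|\RR(\varphi)|\le Cs\big(R^{N/2}+\|\nabla z\|\big)\|\nabla\varphi\|\qquad\forall\,\varphi\in H_0^1(D).
\end{equation}

Let $j$ be $K$ times the characteristic function of $\{z<0\}\cap B_{4\rho}(x_0)\setminus B$. Then \eqref{ex1} reads
\begin{equation}\label{ex2}
|A|-|S|\le-\int jz .
\end{equation}
Define $\psi\in H(A)$ by $a(\psi,\varphi)=\int j\varphi$ for all $\varphi\in H(A)$. This function depends on the perturbation. However, it always satisfies
\begin{equation}\label{psib}
0\le\psi\le C_0,\qquad\|\nabla\psi\|\le C_0,\qquad\Delta\psi=\zeta\psi\ \text{ on }A\cap B,
\end{equation}
with a fixed constant $C_0$. Finally, the first variations of the volume and of the Dirichlet integral are
\[
\dV(\xi)=\int_A\dv\xi,\qquad\dD(\xi)=\int\mathbf M'(\xi)\nabla y\cdot\nabla y .
\]

\begin{proposition}[Local adjoint state]\label{adj}
There are a bounded function $0\le q\in H(A)$ and a measurable selection $\bar\zeta\in\partial\beta(y)$ with $-\Delta q+\bar\zeta q=0$ on $A\cap B$ and the following properties. The function $\Lambda:=\lambda_q$ is H\"older continuous on $\Gamma'$, and $c\le\Lambda\le C$. For $x\in\Gamma'$, $R\le r_0$ and $\xi\in C_c^\infty(B_R(x);\R^N)$,
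\begin{equation}\label{stat}
|\dV(\xi)+\Lambda(x)\,\dD(\xi)|\le C\|D\xi\|_\infty R^{N+\gamma}.
\end{equation}
Moreover, there is such a field $\xi_R$ with $\|D\xi_R\|_\infty\le C$ and $\dD(\xi_R)\ge cR^N$.
\end{proposition}

\begin{proof}
Write $\partial\beta(y)=[\zeta_-,\zeta_+]$. Let $\mathcal P$ be the set of all $\psi\in H(A)$ with $0\le\psi\le C_0$, $\|\nabla\psi\|\le C_0$, and $\zeta_-\psi\le\Delta\psi\le\zeta_+\psi$ on $A\cap B$. This set is convex and weakly compact. For $\xi\in C_c^\infty(B;\R^N)$ put
\[
\mathcal L(\xi,\psi)=\dV(\xi)+\int\mathbf M'(\xi)\nabla y\cdot\nabla\psi+(\dv\xi)\beta(y)\psi+f\,\xi\cdot\nabla\psi .
\]

(I) \emph{One direction.} Use the construction above with $S_0=A$ and the field $t\xi$, $t\searrow0$. Then $z\in H(A)$, and $\nu$ drops out of \eqref{zeq}. Testing with $z$ gives $\|\nabla z\|\le Ct$. Testing with $\psi$ and using \eqref{ex2} gives $|A|-|T(A)|\le\RR(\psi)$.

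Along a sequence $t\to0$, we may assume that $z\to0$ a.e., that $\psi$ converges weakly in $H_0^1(D)$, and that $\zeta$ converges weakly$^*$ in $L^\infty(D)$. The limit of $\zeta$ lies in $[\zeta_-,\zeta_+]$, by the mean value theorem and the upper semicontinuity of $\partial\beta$. Hence the limit $\psi_\xi$ of $\psi$ belongs to $\mathcal P$. The quotients $(\psi-\psi\circ T^{-1})/t$ are bounded in $L^2$ and converge in distributions to $\xi\cdot\nabla\psi_\xi$. Dividing by $t$, we therefore find $\mathcal L(\xi,\psi_\xi)\ge0$.

(II) \emph{All directions.} Given $\xi_1,\dots,\xi_k$, the image of $\mathcal P$ under $\psi\mapsto(\mathcal L(\xi_i,\psi))_i$ is compact and convex. By (I) and linearity in $\xi$, it cannot be strictly separated from the origin. So it contains the origin. By weak compactness there is $q\in\mathcal P$ with $\mathcal L(\xi,q)=0$ for all $\xi$. The definition of $\mathcal P$ provides $\bar\zeta$. Inserting \eqref{exp} into $\mathcal L(\xi,q)=0$ gives \eqref{stat}.

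(III) \emph{Positivity.} By Proposition \ref{geom}, $A$ contains a ball $B_{\kappa R}(x_1)$ with $x_1\in B_{R/2}(x)$ and a fixed $\kappa\in(0,\frac14)$. Let $0\le\vartheta\in C_c^\infty(B_{\kappa R}(0))$ equal one on $B_{\kappa R/2}(0)$, with $|\nabla\vartheta|\le C/R$. Put
\[
\xi_R=(x_1-x)\int_0^1\vartheta\big(\cdot-x-t(x_1-x)\big)\,dt .
\]
Then $\|D\xi_R\|_\infty\le C$ and $\dv\xi_R=\vartheta(\cdot-x)-\vartheta(\cdot-x_1)$. By \eqref{dens},
\[
\dV(\xi_R)=-\int_{U\setminus A}\vartheta(\cdot-x)\le-cR^N .
\]
For small $R$, \eqref{stat} gives $\Lambda(x)\,\dD(\xi_R)\ge cR^N$. Since $0\le\Lambda\le C$ and $|\dD(\xi_R)|\le CR^N$, both lower bounds follow.
\end{proof}

\subsection{Almost minimality}

The function $\psi$ in \eqref{psib} varies with the competitor and need not be close to $q$. We overcome this by adding a small deformation on a larger scale which cancels the change of energy.

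\begin{proposition}\label{almost}
For $x\in\Gamma'$, $r\le r_0$ and $0\le v\in y+H_0^1(B_r(x))$,
\begin{equation}\label{am}
\int_{B_r(x)}\Lambda(x)|\nabla y|^2+\chi_{\{y>0\}}\le\int_{B_r(x)}\Lambda(x)|\nabla v|^2+\chi_{\{v>0\}}+Cr^{N+\gamma/2}.
\end{equation}
\end{proposition}

\begin{proof}
We write $B_r=B_r(x)$. We may assume that $\int_{B_r}|\nabla v|^2\le Cr^N$, since otherwise \eqref{am} is trivial. Put
\[
b=v-y,\qquad\Theta=\int_{B_r}|\nabla v|^2-|\nabla y|^2,\qquad R=\sqrt r,\qquad\xi=-\frac{\Theta}{\dD(\xi_R)}\,\xi_R .
\]
Then $\|\nabla b\|\le Cr^{N/2}$ and $\dD(\xi)=-\Theta$. Also $s\le C(r/R)^N$, so that $sR^{N/2}\le Cr^{(N+1)/2}$. We use the construction preceding Proposition \ref{adj} with this field and with $S_0=\{v>0\}\cap U$. Let $\lambda=\lambda_\psi(x)\in[0,C]$ and $\sigma=\psi-\lambda y$. The symbol $\approx$ means equality up to $O(r^{N+\gamma/2})$.

(I) \emph{Size of $z$.} Let $\eta$ be a cutoff between $B_r$ and $B_{2r}$, and let $\varphi\in H(A\cup B_r)$. By \eqref{dens}, $\varphi$ vanishes on a fixed fraction of $B_{kr}$ for a fixed large $k$. Poincar\'e's inequality gives
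\[
r^{-1}\|\eta\varphi\|+\|\nabla(\eta\varphi)\|\le C\|\nabla\varphi\|.
\]
Since $(1-\eta)\varphi\in H(A)$, we get $|\langle\nu,\varphi\rangle|=|\langle\nu,\eta\varphi\rangle|\le Cr^{N/2}\|\nabla\varphi\|$.

Now test \eqref{zeq} with $\hat z:=z-b=\tilde y-v\in H(S_0)$ and use \eqref{Rb}. For small $r$ this yields
\begin{equation}\label{zb}
\|\nabla z\|+\|\nabla\hat z\|\le Cr^{N/2},\qquad|\RR(\varphi)|\le Cr^{(N+1)/2}\|\nabla\varphi\|\quad\forall\,\varphi\in H_0^1(D).
\end{equation}

(II) \emph{The effect far from $x$.} We have $(1-\eta)z\in H(A)$ and $j\eta=0$. Hence $\int jz=a(\psi,z)-a(\psi,\eta z)$. By \eqref{exp} and (I),
\[
a(\psi,\eta z)\approx\lambda\int\nabla y\cdot\nabla(\eta z)\approx-\lambda\langle\nu,z\rangle .
\]
The function $\psi-\eta\sigma+\lambda b$ equals $\lambda v$ in $B_r$, and outside $B_r$ it vanishes off $A$. So it lies in $H(S_0)$, and we may test \eqref{zeq} with
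\[
\varphi=\psi-\eta\sigma+\lambda(b-\hat z).
\]
Recall that $\nu$ vanishes on $\psi-\eta\sigma\in H(A)$, and note that $\|\nabla(\eta\sigma)\|\le Cr^{N/2+\gamma}$. With $z=b+\hat z$ and \eqref{zb} we obtain
\[
a(z,\psi)+\lambda a(b,b)-\lambda a(\hat z,\hat z)\approx\lambda\langle\nu,b-\hat z\rangle-\RR(\psi).
\]
Combining these relations,
\[
-\int jz\approx\lambda\big(a(b,b)-2\langle\nu,b\rangle\big)-\lambda a(\hat z,\hat z)+\RR(\psi).
\]
The term in brackets equals $\|\nabla b\|^2+2\int\nabla y\cdot\nabla b+O(r^{N+1})\approx\Theta$. By \eqref{exp} in $B_R$ and \eqref{zb},
\[
\RR(\psi)=\lambda\,\dD(\xi)+O\big(sR^{N+\gamma}+s^2R^N+sR^{N/2}r^{N/2}\big)\approx-\lambda\Theta .
\]
The two terms $\lambda\Theta$ cancel, and $\lambda a(\hat z,\hat z)\ge0$. Thus \eqref{ex2} gives $|A|-|S|\le Cr^{N+\gamma/2}$.

(III) \emph{The volume.} By \eqref{stat},
\[
|S|=\int_{S_0}\det DT=|S_0|+\dV(\xi)+O(s^2R^N+sr^N)\approx|S_0|+\Lambda(x)\Theta .
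\]
Together with (II), this is \eqref{am}.
\end{proof}

\section{Regularity of the optimal shape}\label{s5}

We call $x\in\Gamma$ \emph{regular} if, near $x$, the set $A$ is the region above a $C^{1,\gamma}$ graph for some $\gamma>0$. The remaining points form a relatively closed set $\Sigma\subset\Gamma$. The passage from almost minimality to regularity is a standard blow-up argument, see \cite{AC,We,Ve}. We include it because our error term is additive and $f$ may be discontinuous.

\begin{proposition}\label{reg}
The set $\Sigma$ is empty if $N<N^*$ and has Hausdorff dimension at most $N-N^*$ otherwise. In the notation of Proposition \ref{adj}, $\nabla y\cdot\nabla q=1$ on $\Gamma'\setminus\Sigma$.
\end{proposition}

\begin{proof}
The statement is local, so we work near the point $x_0$ of Section \ref{s4}.

(I) \emph{Blow-ups are minimizers.} Let $x\in\Gamma'$, $r_k\to0$ and $y_k=y(x+r_k\,\cdot)/r_k$. Along a subsequence, $y_k\to y_0$ locally uniformly and in $C^1_{\rm loc}(\{y_0>0\})$. By the last estimate in \eqref{dens}, the measure of $\{y_k>0\}\cap\{y_0=0\}$ tends to zero in every ball. Hence $\chi_{\{y_k>0\}}\to\chi_{\{y_0>0\}}$ in $L^1_{\rm loc}$ and $\nabla y_k\to\nabla y_0$ in $L^2_{\rm loc}$. By the first estimate in \eqref{dens}, limits of free boundary points of $y_k$ are free boundary points of $y_0$. Also, $y_k$ eventually vanishes on each compact subset of the interior of $\{y_0=0\}$.

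Let $v_0\ge0$ agree with $y_0$ outside a ball, and let $\eta$ be a cutoff equal to one on that ball. Insert $\eta v_0+(1-\eta)y_k$ into the rescaled inequality \eqref{am} and let $k\to\infty$. It follows that $y_0$ is a minimizer as in Theorem \ref{mini}, with $Q=1/\Lambda(x)$.

(II) \emph{A harmonic Bernoulli problem.} Let $Y$ be the harmonic replacement of $y$ on $A\cap B_{r_1}(x_0)$, with $r_1$ so small that $y/2\le Y\le2y$; see \eqref{harm}. By Lemma \ref{ratio} in this smaller ball, $g=\lambda_Y\Lambda^{-1/2}$ is positive and H\"older continuous on $\Gamma$ near $x_0$. We extend it to a neighbourhood with the same properties. The blow-ups of $Y$ at $x$ are the functions $\lambda_Y(x)y_0$.

If $\varphi^+$ touches $Y$ at $x$, then $(\nabla\varphi(x)\cdot\,)^+$ touches $\lambda_Y(x)y_0$ at the origin, from the same side. By Theorem \ref{mini}, $Y$ therefore satisfies $|\nabla Y|=g$ in the viscosity sense.

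(III) \emph{The singular set.} Suppose that $x_k\in\partial\{y_k>0\}$ converge to a point $\bar x\notin\Sigma(y_0)$. In a small ball around $\bar x$, the function $\lambda_Y(x)y_0$ is as flat as we please, with slope $g(x)$. By (I), for large $k$ the rescalings of $Y$ around $x_k$, divided by $g(x+r_kx_k)$, satisfy the hypotheses of Theorem \ref{flat}. So $x+r_kx_k$ is regular for large $k$. For $N<N^*$, the choice $x_k=0$ shows that every point is regular.

In general, limits of points of $(\Sigma-x)/r_k$ lie in $\Sigma(y_0)$. Suppose that $\Sigma$ has positive $\mathcal H^s$ measure near $x_0$ for some $s>N-N^*\ge0$. By the density theorem for the Hausdorff content, there are $x\in\Sigma$ and $r_k\to0$ with $\mathcal H^s_\infty(\Sigma\cap\bar B_{r_k}(x))\ge cr_k^s$. Every open cover of $\Sigma(y_0)\cap\bar B_1$ eventually covers $\bar B_1\cap(\Sigma-x)/r_k$. Hence $\mathcal H^s_\infty(\Sigma(y_0))\ge c$, contradicting Theorem \ref{mini}.

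(IV) \emph{The boundary condition.} Near a regular point $x$, both $y$ and $q$ are $C^1$ up to $\Gamma$. The blow-up at $x$ is $(\nabla y(x)\cdot\,)^+$, so $|\nabla y(x)|^2=1/\Lambda(x)$. Since $\nabla q(x)=\Lambda(x)\nabla y(x)$, the claim follows.
\end{proof}

We now return to \eqref{P} and state the main result. Recall the normalization $\beta(0)=0\le f$, and that $N^*\ge5$.

\begin{theorem}[Structure of optimal shapes]\label{main}
Let Assumption \ref{ass} hold. Then optimal states exist, and the infimum in \eqref{P} equals $\min_\KK\JJ$. Every minimizing sequence of \eqref{P} has a subsequence whose states converge weakly in $H_0^1(D)$ to an optimal state $y$, and whose shapes converge in measure to $\Omega^\star=E\cup\{y>0\}$. Every optimal state has the following properties.
\begin{enumerate}
\item[(i)] The set $A=\Omega^\star\setminus\bar E$ is open, $y$ is locally Lipschitz in $D\setminus\bar E$, and
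\[
-\Delta y+\beta(y)=f\ \text{ in }E\cup A,\qquad y=0\ \text{ on }\Gamma=\partial A\cap(D\setminus\bar E).
\]
\item[(ii)] Outside a relatively closed set $\Sigma$, the free boundary $\Gamma$ is locally a $C^{1,\gamma}$ hypersurface with $A$ on one side. The set $\Sigma$ is empty if $N<N^*$, in particular if $N\le4$. Otherwise $\dim_{\mathcal H}\Sigma\le N-N^*$.
\item[(iii)] Each point of $\Gamma$ has a neighbourhood $O$ on which there are $p\le0$ and $\zeta\in L^\infty(O)$ with
\begin{gather*}
-\Delta p+\zeta p=0\ \text{ in }A\cap O,\qquad p=0\ \text{ on }\Gamma\cap O,\qquad\zeta\in\partial\beta(y)\ \text{ a.e.},\\
\alpha+\nabla y\cdot\nabla p=0\quad\text{on }(\Gamma\setminus\Sigma)\cap O .
\end{gather*}
\item[(iv)] If $f\in C^\infty(D\setminus\bar E)$ and $\beta\in C^\infty([0,\delta])$ for some $\delta>0$, then $\Gamma\setminus\Sigma$ is of class $C^\infty$.
\end{enumerate}
\end{theorem}

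\begin{proof}
The first statements are Proposition \ref{relax}. Part (i) follows from Propositions \ref{norelax} and \ref{geom}. Parts (ii) and (iii) follow from Propositions \ref{adj} and \ref{reg}, with $p=-\alpha q$ and $\zeta=\bar\zeta$.

For (iv) we use the bootstrap argument of \cite[Prop.\,6.5]{BMMTV}. Near $\Gamma$ we have $0<y<\delta$ in $A$, so $\zeta=\beta'(y)$ there. Suppose that $\Gamma$ is of class $C^{k,\gamma}$ near a point, with $k\ge1$. Let $Y$ be the harmonic replacement from the preceding proof. By Schauder estimates, $y$, $q$ and $Y$ are $C^{k,\gamma}$ up to $\Gamma$.

By \cite[Thms.\,2.4 and 3.1]{DSS}, a function that vanishes on a $C^{k,\gamma}$ boundary and has Laplacian in $C^{k-1,\gamma}$ has a $C^{k,\gamma}$ quotient with $Y$. This applies to $y$ and $q$. Since $\nabla y\cdot\nabla q=1$ on $\Gamma$, we find that
\[
|\nabla Y|^2=\frac Yy\cdot\frac Yq\in C^{k,\gamma}(\Gamma).
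\]
A $C^1$-H\"older free boundary of a harmonic Bernoulli problem with a positive $C^{k,\gamma}$ datum is of class $C^{k+1,\gamma'}$ for some $\gamma'>0$, by the hodograph transform \cite{KN}, \cite[Sec.\,8]{AC}. Induction on $k$ completes the proof.
\end{proof}

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item If $\Omega$ minimizes the objective of \eqref{P} among all open sets with $E\subset\Omega\subset D$, then $y_\Omega$ is an optimal state and $\Omega=\Omega^\star$ up to a null set. In particular, Theorem \ref{main} applies to it.
\item Let $N<N^*$, and let the data be as in Theorem \ref{main}(iv). Suppose that an optimal state $y$ has compact support in $D$, is not identically zero on $E$, and that $\nu_y$ vanishes near $\partial E$. Then \eqref{P} has a solution in $\OO$, and this solution is of class $C^\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, $\JJ(y_\Omega)\le\Phi(y_\Omega|_E)+\alpha|\Omega|\le\min_\KK\JJ$, so equality holds throughout. In the second case, $y>0$ near $\bar E$ by the strong maximum principle. By Theorem \ref{main}, $\{y>0\}$ is then a smooth open set compactly contained in $D$, and $y$ is its state. Its component containing $E$ solves \eqref{P}.
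\end{proof}

The absorption on $\partial E$ that Theorem \ref{main} allows is really present in some problems.

\begin{example}[Relaxation on $\partial E$]\label{ex}
Let $D=B_2$, $E=B_1$, $\beta=0$ and $f=1$. Choose $q\in C^\infty(\bar D)$ that is harmonic in $U$, zero on $\partial D$, and nonnegative on $\partial E$. Let it vanish on an open cap of $\partial E$, but not on all of $\partial E$. By Hopf's lemma, $q\ge c\,\tau$ in $U$, where $\tau=\tau_U$.

Let $\sigma\ge0$, $\sigma\not\equiv0$, be a smooth density supported in the cap. Let $y^*\in H_0^1(D)$ solve $-\Delta y^*=1-\sigma\mathcal H^{N-1}|_{\partial E}$. If $\sigma$ is small, then $y^*>0$ in $D$, and $y^*\in\KK$. Take \eqref{track} with $y_d=y^*-\frac12\Delta q\in C^\infty(\bar E)$. Since $\langle\nu_{y^*},q\rangle=0$, every $v\in\KK$ satisfies
\[
\JJ(v)-\JJ(y^*)=\|v-y^*\|_{L^2(E)}^2+\langle\nu_v,q\rangle-\alpha|U\cap\{v=0\}| .
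\]
Put $\phi=(\tau-v)^+\in H_0^1(U)$. Since $\nu_v\ge0$ vanishes in $E$, we have $\langle\nu_v,q\rangle\ge c\langle\nu_v,\tau\rangle$. By Hardy's inequality,
\[
\langle\nu_v,\tau\rangle\ge\langle\nu_v,\phi\rangle=\|\nabla\phi\|^2\ge c\int_U\frac{\phi^2}{\tau^2}\ge c\,|U\cap\{v=0\}| .
\]
For small $\alpha$, an optimal state $v$ must therefore satisfy $v=y^*$ in $E$ and $\nu_v=0$ in $U$. So $y^*$ is the only optimal state. It is continuous and positive in $D$ but does not solve the state equation there. Hence it is not the state of any open set. By Corollary \ref{cor}, the problem has no solution even among all open sets.
\end{example}

\begin{remark}
The volume term is what produces regularity. For $\alpha=0$, every open set containing $E$, however rough, minimizes \eqref{track} among open sets when $y_d$ is its own state. For $\alpha>0$ no smallness, regularity or sign condition on $y_d$ is needed. Neither is a perimeter term, and the singular set obeys the same bound as for the Alt--Caffarelli functional.

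The relation $\alpha+\nabla y\cdot\nabla p=0$ has the form of the boundary condition proposed at the end of \cite{B2}. Here $p$ is a local multiplier, which exists although $\Phi$ need not be differentiable. We do not identify it with a global adjoint state.
\end{remark}

\begin{remark}
Two questions are not settled here. All our estimates are local in $D\setminus\bar E$, so they do not describe how the free boundary meets $\partial E$ or $\partial D$. Also, the sign condition on $f-\beta(0)$ is used throughout. Without it the state can change sign, and one is led to a two-phase problem.
\end{remark}

\end{document}
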